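\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\title{\bf Pointwise and internal control of the beam equation in short time: the sharp inverse inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For the pinned--sliding Bernoulli--Euler beam and a fixed point $\xi\in(0,1)$, we study the best constant $K_n(T)$ in the inequality of Abdelli and Ben Aissa which bounds the observation at $\xi$ by the mean observation on $(\xi,\xi+\frac1n)$ during a time $T$. We prove that $K_n(T)$ is comparable to $1+1/(nT^{3/2})$. Their hypothesis $T\ge2$ can therefore be relaxed to $T\gtrsim n^{-2/3}$, and no further. As $n\to\infty$, the constant tends to $16$ if $n^{-2/3}\ll T\le c_0/\log n$, and to $4$ if $T\ge C_0/\log n$ and $\xi$ is irrational. By duality, $nK_n(T)$ is the worst ratio between the quadratic costs of internal and pointwise control of one and the same state.
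\end{abstract}

{\small\noindent{\bf Keywords}: Beam equation, Pointwise control, Internal control, Inverse inequality, Fast controls.

\noindent{\bf AMS Subject Classifications}: 93B05, 93B07, 74K10, 41A17.}

\section{Introduction}
We compare pointwise and internal observation for the problem
\begin{equation}\label{beam}
\phi_{tt}+\phi_{xxxx}=0,\qquad 0<x<1,\quad t>0,
\end{equation}
\begin{equation}\label{bc}
\phi(0,t)=\phi_{xx}(0,t)=\phi_x(1,t)=\phi_{xxx}(1,t)=0,
\end{equation}
\begin{equation}\label{ic}
\phi(\cdot,0)=\phi^0\in L^2(0,1),\qquad \phi_t(\cdot,0)=\phi^1\in V',
\end{equation}
where $V=\{u\in H^2(0,1):u(0)=u'(1)=0\}$. Fix $\xi\in(0,1)$. For $T>0$ and an integer $n>1/(1-\xi)$, let $K_n(T)$ be the least constant such that all solutions satisfy
\begin{equation}\label{inv}
\int_0^T|\phi(\xi,t)|^2\,dt\le K_n(T)\;n\int_0^T\!\!\int_\xi^{\xi+\frac1n}|\phi(x,t)|^2\,dx\,dt .
\end{equation}

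The passage from internal to pointwise control was studied by Fabre and Puel \cite{FP} for the string, by Abdelli and Ben Aissa \cite{AB} for the beam, and by Letrouit \cite{Le} for the heat equation, always in a fixed time. The key estimate of \cite[Section 4]{AB} says that $K_n(T)$ is bounded in $n$ when $T\ge2$ and $\xi$ is strategic, that is, not a zero of an eigenfunction. Haraux's extension of Ingham's theorem \cite{Ha} gives the same for every fixed $T>0$. Its quantitative versions \cite{SAI} give $K_n(T)\le e^{C/T}$ for $T\le1$. Estimating the two sides of \eqref{inv} separately through the Fourier coefficients cannot do better, because fast controls do have an exponential cost \cite{Mi}. We know of no better upper bound in the literature, and of no example in which $K_n(T)$ is unbounded.

Our aim is to find how far \eqref{inv} can be improved. We show that, for all $n$ and $T$ as above,
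\begin{equation}\label{main}
c\Big(1+\frac1{nT^{3/2}}\Big)\le K_n(T)\le C\Big(1+\frac1{nT^{3/2}}\Big),
\end{equation}
where $C$ is absolute and $c>0$ depends only on $\xi$. The critical time $n^{-2/3}$ is much longer than the time $n^{-2}$ suggested by the scaling of \eqref{beam}. The reason is that $\xi$ is an endpoint of the interval: for an interval centred at $\xi$, we show that the critical time is $n^{-2}$. Above the critical time there is a second transition. For suitable constants $c_0=c_0(\xi)>0$ and $C_0$,
\[
\lim_{n\to\infty}K_n(T_n)=
\begin{cases}
16&\text{if }nT_n^{3/2}\to\infty\text{ and }T_n\log n\le c_0,\\
4&\text{if }T_n\log n\ge C_0\text{ and }\xi\text{ is irrational.}
\end{cases}
\]

Section 2 contains three local estimates, and Section 3 treats exponential sums on a short time interval. In Section 4 we construct the solutions responsible for the lower bound in \eqref{main}. Inside the observed rectangle, they concentrate in a corner of size $T^{3/2}\times T^3$. Section 5 proves \eqref{main}, together with its analogue for any position of the point in the interval. Section 6 gives the consequence for the controls, and Section 7 computes the two limits.

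\section{Estimates near a point}
Put $k_m=(m+\frac12)\pi$ and $\lambda_m=k_m^2$ for $m\ge0$. The solutions of \eqref{beam}--\eqref{ic} are the series
\begin{equation}\label{series}
\phi(x,t)=\sum_{m\ge0}\big(a_m^+e^{i\lambda_mt}+a_m^-e^{-i\lambda_mt}\big)\sin k_mx
\end{equation}
with $\sum|a_m|^2<\infty$, where $|a_m|^2=|a_m^+|^2+|a_m^-|^2$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(0,T)$, and $\phi(x)$ for the function $\phi(x,\cdot)$. For an interval $I\subset(0,1)$ and $x\in\overline I$, set
\[
\Lambda(x,I,T)=\sup_{\phi\ne0}\frac{\|\phi(x)\|^2}{\int_I\|\phi(y)\|^2\,dy}.
\]
Thus $nK_n(T)=\Lambda(\xi,(\xi,\xi+\frac1n),T)$.

The functions $e^{\pm i\lambda_mt}$ are orthogonal on every interval of length $4/\pi$. Hence both terms of this quotient are continuous in $(a_m^\pm)\in\ell^2$, and upper bounds need only be proved for finite sums. Real and complex solutions give the same supremum, as one sees by taking real and imaginary parts. Cutting $(0,T)$ into equal pieces gives
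\begin{equation}\label{cut}
\Lambda(x,I,T)\le\Lambda(x,I,T/j),\qquad j=1,2,\dots
\end{equation}
The positive constants $c$ and $C$ are absolute unless we say otherwise.

The first lemma is the sharp form of the estimate for a single mode used in \cite{AB}, which follows the method of \cite{FP}.

\begin{lemma}\label{sine}
For $\theta\in\R$ and $s>0$ let $R(\theta,s)=\sin^2\theta\big/\int_0^1\sin^2(\theta+sz)\,dz$. Then $\sup R=4$. In particular,
\begin{equation}\label{mode}
\sin^2kx\le\frac4{|I|}\int_I\sin^2ky\,dy\qquad(k>0,\ x\in\overline I).
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma=(\sin s)/s$. The functions $\cos s(z-\frac12)$ and $\sin s(z-\frac12)$ are orthogonal on $(0,1)$, with squared norms $(1\pm\sigma)/2$. Hence
\[
\max_\theta R(\theta,s)=\frac{1+\cos s}{1+\sigma}+\frac{1-\cos s}{1-\sigma}=\frac{2(1-\sigma\cos s)}{1-\sigma^2}.
\]
This tends to $4$ as $s\to0$. With $v=2s$, it is at most $4$ exactly when $v^2+v\sin v+4\cos v-4\ge0$. This function vanishes at $0$ and has derivative $v(2+\cos v)-3\sin v$. The derivative is nonnegative for $v\ge0$ (the Cusa--Huygens inequality), because
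\[
\Big(v-\frac{3\sin v}{2+\cos v}\Big)'=\frac{(1-\cos v)^2}{(2+\cos v)^2}.
\]
To get \eqref{mode}, apply $R\le4$ on each side of $x$ and add.
\end{proof}

\begin{lemma}\label{leg}
Let $q\ge1$ and let $G$ be a smooth function on $[0,1]$ with values in a Hilbert space $H$. Then
\[
\|G(0)\|_H\le q\big(\|G\|_{L^2(0,1;H)}+\|G^{(q)}\|_{L^2(0,1;H)}\big).
\]
\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $G$ at $0$ of degree less than $q$. Then $\|G-P\|_{L^2}\le\|G^{(q)}\|_{L^2}$. The orthonormal Legendre polynomials of $(0,1)$ have squares $2j+1$ at $0$, and $\sum_{j<q}(2j+1)=q^2$. By the Cauchy--Schwarz inequality, $\|P(0)\|_H\le q\|P\|_{L^2}$.
\end{proof}

The next result is a local version of the one-dimensional smoothing effect (see \cite{KPV}). It uses no boundary condition, and the time interval is the same on both sides.

\begin{proposition}\label{interior}
Every smooth solution of $\phi_{tt}+\phi_{xxxx}=0$ on $[x-d,x+d]\times[0,T]$ satisfies
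\[
\|\phi(x)\|^2\le C\Big(\frac1d+\frac1{\sqrt T}\Big)\int_{x-d}^{x+d}\|\phi(y)\|^2\,dy.
\]
\end{proposition}
\begin{proof}
Cut $(0,T)$ into $\lceil T/d^2\rceil$ intervals of equal length $r^2$. Then $r\le d$ and $1/r\le1/d+1/\sqrt T$. By translation and scaling we may therefore suppose $x=0$ and $d=T=1$.

{\bf Step 1.} For $\kappa\ge1$ put
\[
\mathcal N_J(v)=\int_J\big(|v|^2+\kappa^{-6}|v''+\kappa^4v|^2\big)\,dt.
\]
Given $v\in H^2(0,1)$, continue it as a $C^1$ function which solves $v''+\kappa^4v=0$ outside $(0,1)$. Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and set $\tilde v(t)=\chi(\kappa\operatorname{dist}(t,[0,1]))\,v(t)$. We claim that
\begin{equation}\label{ext}
\mathcal N_\R(\tilde v)\le C\mathcal N_{(0,1)}(v).
\end{equation}
Suppose $\mathcal N_{(0,1)}(v)=1$ and let $g=v''+\kappa^4v$. Then $\|g\|\le\kappa^3$ and $\|v''\|\le2\kappa^4$, so $\|v'\|^2\le C\|v\|(\|v\|+\|v''\|)\le C\kappa^4$. The energy $E=|v'|^2+\kappa^4|v|^2$ satisfies $E'=2\operatorname{Re}(g\overline{v'})$. Thus, on all of $\R$,
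\[
E\le\int_0^1E\,dt+2\|g\|\,\|v'\|\le C\kappa^5.
\]
Outside $(0,1)$ it follows that $|\tilde v|^2\le C\kappa$ and $|\tilde v''+\kappa^4\tilde v|^2\le C\kappa^7$. The part of the support of $\tilde v$ outside $(0,1)$ has measure at most $2/\kappa$. This proves \eqref{ext}.

{\bf Step 2.} The function $w=\chi(y)\phi(y,t)$ satisfies $w_{tt}+w_{yyyy}=\sum_{j\le3}\partial_y^j(\chi_j\phi)$ with fixed $\chi_j\in C_c^\infty(-1,1)$. Let $v_k(t)$ be its Fourier transform in $y$, and take $\kappa=1+|k|$. Since $|\kappa^4-k^4|\le4\kappa^3$, Plancherel's theorem gives
\[
\int_\R\mathcal N_{(0,1)}(v_k)\,dk\le CA,\qquad A=\int_{-1}^1\|\phi(y)\|^2\,dy.
\]
Let $Z(k,\tau)$ be the Fourier transform of $\tilde v_k$ in time. We have $|\kappa^4-\tau^2|\ge\kappa^3\big|\kappa-|\tau|^{1/2}\big|$. So \eqref{ext} gives
\[
\iint\big(1+(\kappa-|\tau|^{1/2})^2\big)|Z(k,\tau)|^2\,dk\,d\tau\le CA.
\]
For every $\tau$, the reciprocal of this weight has integral at most $2\pi$ in $k$. Hence $\int|\int Z\,dk|^2d\tau\le CA$, and $\int\tilde v_k\,dk$ has squared norm at most $CA$ in $L^2(\R)$. The integrals in $k$ converge rapidly because $w$ is smooth. Finally, $\int\tilde v_k(t)\,dk=2\pi\phi(0,t)$ for $0<t<1$.
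\end{proof}

\section{Exponential sums in short time}
We use three classical results. Let $g(t)=\sum_{j=1}^\nu b_je^{i\mu_jt}$ with real $\mu_j$, and let $J$ be a bounded interval. If the $\mu_j$ are at least $\gamma$ apart, the Montgomery--Vaughan form of Ingham's inequality \cite{MV} is
\begin{equation}\label{MV}
\Big|\int_J|g|^2\,dt-|J|\sum|b_j|^2\Big|\le\frac{2\pi}\gamma\sum|b_j|^2.
\end{equation}
For arbitrary real $\mu_j$ and any $E\subset J$ of positive measure, the Tur\'an--Nazarov inequality \cite{Na} is
\begin{equation}\label{TN}
\sup_J|g|\le(C|J|/|E|)^{\nu-1}\sup_E|g|.
\end{equation}
For polynomials $p$ of degree at most $q$, Markov's inequality in $L^2$ \cite{HST} is
\begin{equation}\label{HST}
\|p'\|_{L^2(-1,1)}\le Cq^2\|p\|_{L^2(-1,1)}.
\end{equation}

In this section $0<T\le1$, $N=\lceil1/T\rceil$ and $M=3N\le6/T$. We consider finite sums
\begin{equation}\label{f}
f(t)=\sum_m\big(c_m^+e^{i\lambda_mt}+c_m^-e^{-i\lambda_mt}\big),\qquad|c_m|^2=|c_m^+|^2+|c_m^-|^2,
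\end{equation}
and write $f^\flat$ for the part with $m<M$. For $L\ge1$, the frequencies $\pm\lambda_m$ with $m\ge L$ are at least $2\pi^2L$ apart.

We first separate $f^\flat$ from the other modes. Removing finitely many frequencies by averaging operators is Haraux's idea \cite{Ha}. Here the operator is chosen so that the constants do not depend on $T$.

\begin{lemma}\label{split}
Every sum \eqref{f} satisfies
\[
c\|f\|^2\le\|f^\flat\|^2+T\sum_{m\ge M}|c_m|^2\le C\|f\|^2.
\]
\end{lemma}
\begin{proof}
By \eqref{MV}, $\|f-f^\flat\|^2\le2T\sum_{m\ge M}|c_m|^2$. It is therefore enough to prove that $T\sum_{m\ge M}|c_m|^2\le C\|f\|^2$.

Let $\beta=1/(2\pi^2N^2)$ and $s_m=\big(\sin(\beta\lambda_m)/(\beta\lambda_m)\big)^2$. For $m<N$ we have $\beta\lambda_m\le\frac12$, so $s_m\in[\frac{11}{12},1]$. For $m\ge M$ we have $\beta\lambda_m\ge\frac92$, so $s_m\le\frac1{12}$. Define
\[
Q(s)=\prod_{m<N}\Big(1-\frac s{s_m}\Big),\qquad\frac1{Q(s)}=\sum_{j\ge0}q_js^j,\qquad P(s)=Q(s)\sum_{j<N}q_js^j.
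\]
The $q_j$ are positive, and $\sum q_j2^{-j}=1/Q(\frac12)\le3^N$. On $[0,\frac{11}{12})$ we have $0\le P\le1$. On $[\frac{11}{12},1]$ we have $|Q|\le11^{-N}$ and $\sum_{j<N}q_j\le6^N$, so again $|P|\le1$. On $[0,\frac1{12}]$,
\[
1-P(s)=Q(s)\sum_{j\ge N}q_js^j\le(6s)^N\le\tfrac12.
\]

Let $S$ be the square of the moving average over $[-\beta,\beta]$. Its Fourier multiplier is $\big(\sin(\beta\lambda)/(\beta\lambda)\big)^2\in[0,1]$, so $P(S)$ is a contraction of $L^2(\R)$. Since $\deg P<2N$ and $4N\beta<T/4$, it is the convolution with a measure supported in $[-T/4,T/4]$. Applying it to $f1_{(0,T)}$, we get
\[
\int_{T/4}^{3T/4}|P(S)f|^2\,dt\le\|f\|^2.
\]
The coefficients of $P(S)f$ are $P(s_m)c_m^\pm$. Here $P(s_m)=0$ for $m<N$, and $P(s_m)\ge\frac12$ for $m\ge M$. By \eqref{MV}, the integral is at least $\frac14(\frac12-\frac1\pi)T\sum_{m\ge M}|c_m|^2$.
\end{proof}

On the low modes, a time derivative costs only a power of $T$. See \cite{Er} for related Markov inequalities, also obtained from Tur\'an's lemma. The second estimate below is of a known type \cite{SAI}, and we include its short proof.

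\begin{lemma}\label{markov}
If $f=f^\flat$, then
\[
\|f'\|\le CT^{-3}\|f\|\qquad\text{and}\qquad\max_m|c_m|\le e^{C/T}\|f\|.
\]
\end{lemma}
\begin{proof}
Let $g(z)=f(T(1+z)/2)$, normalized by $\|g\|_{L^2(-1,1)}=1$. It has at most $\nu=2M\le12/T$ terms, with frequencies bounded by $\tau=T\lambda_M/2\le C/T$. The subset of $(-1,1)$ where $|g|\le1$ has measure at least $1$. So \eqref{TN} gives $|g(t)|\le(C|t\pm i|)^\nu$ on $\R$.

The function $g(z)e^{\pm i\tau z}(z\pm i)^{-\nu}$ is bounded and holomorphic in $\pm\operatorname{Im}z\ge0$. By the Phragm\'en--Lindel\"of principle, it is bounded there by $C^\nu$. Hence
\begin{equation}\label{disc}
|g(z)|\le e^{C/T}\qquad(|z|\le4).
\end{equation}
By Cauchy's estimates, some Taylor polynomial $p$ of $g$ of degree at most $C/T$ satisfies $|g-p|+|g'-p'|\le1$ on $[-1,1]$. Then \eqref{HST} gives $\|g'\|_{L^2(-1,1)}\le CT^{-2}$, which is the first estimate.

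From \eqref{disc} we also get $|f^{(r)}(T/2)|\le(CM^2)^re^{C/T}$ for $r<2M$. Fix one frequency $\pm\lambda_m$. Apply to $f$ the product of the operators $\partial_t-i\mu$ over the other $2M-1$ frequencies $\mu$, and evaluate at $T/2$. This gives
\[
|c_m^\pm|\;2\lambda_m\prod_{l<M,\ l\ne m}|\lambda_m^2-\lambda_l^2|\le(CM^2)^{2M}e^{C/T}.
\]
As $|\lambda_m^2-\lambda_l^2|\ge|m-l|^4$, the product is at least
\[
\big(m!\,(M-1-m)!\big)^4\ge\big(2^{1-M}(M-1)!\big)^4\ge e^{-CM}M^{4M}.
\]
Since $\|f\|^2=T/2$, the second estimate follows.
\end{proof}

Far beyond the index $T^{-3/2}$, the splitting becomes almost orthogonal.

\begin{lemma}\label{orth}
Let $L\ge\max(M,T^{-3/2})$ be an integer, and let $F$ be the part of \eqref{f} with $m<L$. Then
\[
\|f\|^2=\Big(1+O\Big(\frac1{LT^{3/2}}\Big)\Big)\Big(\|F\|^2+T\sum_{m\ge L}|c_m|^2\Big),
\]
with an absolute implied constant.
\end{lemma}
\begin{proof}
Let $h=f-F$. By \eqref{MV}, $\|h\|^2$ equals $T\sum_{m\ge L}|c_m|^2$ with relative error at most $1/(\pi LT)$. It remains to prove that $|(F,h)|\le C(LT^{3/2})^{-1}\|F\|\,\|h\|$.

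For $m<L\le l$ we have $\lambda_l-\lambda_m\ge\pi^2L(l-m)$. Hilbert's double series inequality and Lemma \ref{split}, applied to $F$, give
\[
|(F-F^\flat,h)|\le\frac CL\sum_{M\le m<L\le l}\frac{|c_m|\,|c_l|}{l-m}\le\frac C{LT}\|F\|\,\|h\|.
\]
Let $H$ be the term by term primitive of $h$. By \eqref{MV}, $\|H\|\le CL^{-2}\|h\|$. We now use the inequality $\|w\|_\infty^2\le T^{-1}\|w\|^2+2\|w\|\,\|w'\|$ on $(0,T)$. It gives $\|H\|_\infty\le CL^{-1}\|h\|$ and, by Lemmas \ref{split} and \ref{markov}, $\|F^\flat\|_\infty\le CT^{-3/2}\|F\|$. Integrating by parts,
\[
|(F^\flat,h)|\le2\|F^\flat\|_\infty\|H\|_\infty+\|(F^\flat)'\|\,\|H\|
\le C\Big(\frac1{LT^{3/2}}+\frac1{L^2T^3}\Big)\|F\|\,\|h\|.
\]
Since $LT^{3/2}\ge1$ and $T\le1$, this completes the proof.
\end{proof}

\section{Solutions concentrated at a corner}
Fix $\delta\in(0,\frac12)$ and put $\eta=\delta^2/80$. Let $\mathcal G_z(y)=(4\pi z)^{-1/2}e^{-y^2/(4z)}$ for $\operatorname{Re}z>0$. We first show that certain growing solutions on the whole line are exponentially close to solutions of \eqref{beam}--\eqref{ic}, away from the ends of the beam. The use of the heat kernel at the complex time $T+it$ comes from Miller \cite{Mi}, who extends an example of Korevaar.

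\begin{lemma}\label{transfer}
Let $0<T\le1$, and let $W$ be continuous on $\R$ with $|W(y)|\le Be^{\eta(|y|+3)/T}$. There is a solution $\phi$ of \eqref{beam}--\eqref{ic} such that
\[
|\phi(x,t)-(\mathcal G_{T+it}*W)(x)|\le4Be^{-5\eta/T}\qquad\text{on }[\delta,1-\delta]\times[0,T].
\]
\end{lemma}
\begin{proof}
Let $\widetilde W$ agree with $W$ on $(0,1)$, be odd about $0$ and be even about $1$. Its Fourier series has the form $\sum w_m\sin k_my$. Hence
\[
\phi(x,t)=(\mathcal G_{T+it}*\widetilde W)(x)=\sum w_me^{-\lambda_m(T+it)}\sin k_mx
\]
is a solution. Let $x\in[\delta,1-\delta]$ and $z=x-y$. The difference $\widetilde W(y)-W(y)$ vanishes for $|z|<\delta$. For $|z|\ge\delta$, its modulus is at most
\[
2Be^{\eta(|z|+4)/T}\le2Be^{z^2/(16T)},
\]
because $|z|+4\le5z^2/\delta^2$. Also $|\mathcal G_{T+it}(z)|\le(4\pi T)^{-1/2}e^{-z^2/(8T)}$ for $0\le t\le T$. The error is therefore at most
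\[
2B(4\pi T)^{-1/2}\int_{|z|\ge\delta}e^{-z^2/(16T)}\,dz\le4Be^{-\delta^2/(16T)}.\qedhere
\]
\end{proof}

Next we need a solution which decays in a quarter plane and grows very slowly elsewhere. The construction is modelled on the contour integral for Mittag-Leffler's function. Let $\Gamma_\rho$ be the positively oriented boundary of $\{|\zeta|<\rho,\ 0<\arg\zeta<\frac\pi2\}$, and set
\begin{equation}\label{U}
U(x,t)=\int_{\Gamma_\rho}e^{-\zeta x+i\zeta^2t}a(\zeta)\,d\zeta,\qquad
a(\zeta)=e^{i/\zeta^2}\frac{2\zeta^9}{(\zeta^2+i)^6}.
\end{equation}
The integral converges at $0$, since $|e^{i/\zeta^2}|=1$ on both axes.

\begin{lemma}\label{profile}
The function $U$ is entire and does not depend on $\rho$. It satisfies $U(0,0)\ne0$ and
\begin{align}
|U(x,t)|&\le C\exp\big(\rho|x|+\rho^2|t|+\rho^{-2}\big)&&(x,t\in\mathbb C,\ \rho>0),\label{growth}\\
|U(x,t)|&\le C(1+x+t)^{-2}&&(x,t\ge0).\label{decay}
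\end{align}
\end{lemma}
\begin{proof}
The contour is compact and $a$ is bounded on it, so $U$ is entire. The difference of two contours bounds a quarter annulus on which $a$ is holomorphic, so $U$ does not depend on $\rho$. In the closed first quadrant $|\zeta^2+i|^2\ge1+|\zeta|^4$. The rational factor of $a$ is therefore at most $2\min(|\zeta|^9,|\zeta|^{-3})$ in modulus. The integral of this bound along $\Gamma_\rho$ is bounded in $\rho$, which gives \eqref{growth}.

For $x,t\ge0$ we have $|e^{-\zeta x+i\zeta^2t}|\le1$ in the quadrant. Letting $\rho\to\infty$, we may replace $\Gamma_\rho$ by the two half-axes. The substitutions $\omega=\zeta^2$ and $w=1/\omega$, followed by the residue at $w=i$, give
\[
U(0,0)=\int_\R\frac{e^{i/\omega}\omega^4}{(\omega+i)^6}\,d\omega=\int_\R\frac{e^{iw}}{(1+iw)^6}\,dw=\frac{2\pi}{5!\,e}.
\]

The same representation shows that $U$ is bounded for $x,t\ge0$. Suppose $x+t\ge1$, and let $r(\zeta)=x-2i\zeta t$. On both half-axes,
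\[
|r|\ge\max(x,2|\zeta|t)\ge\tfrac12(x+t)\min(1,|\zeta|),\qquad|r'|\le|r|/|\zeta|.
\]
There, for $j\le2$, we have $|a^{(j)}|\le C|\zeta|^{9-3j}$ if $|\zeta|\le1$, and $|a^{(j)}|\le C|\zeta|^{-3}$ if $|\zeta|\ge1$. Two integrations by parts on each half-axis produce no boundary term, and replace $a$ by
\[
\Big(\frac1r\Big(\frac ar\Big)'\Big)'=\frac{a''}{r^2}-\frac{3a'r'}{r^3}+\frac{3a(r')^2}{r^4}.
\]
This is bounded by $C(x+t)^{-2}\min(|\zeta|,|\zeta|^{-3})$, which proves \eqref{decay}.
\end{proof}

\begin{proposition}\label{corner}
Let $0<T\le1$, $x_0\in[0,1]$ and $h\ge(T/\eta)^{3/2}$. For either sign, there is a solution $\phi$ of \eqref{beam}--\eqref{ic} such that
\[
\Big|\phi(y,t)-U\Big(\pm\frac{y-x_0}h,\frac t{h^2}\Big)\Big|\le Ce^{-5\eta/T}\qquad\text{on }[\delta,1-\delta]\times[0,T].
\]
\end{proposition}
\begin{proof}
Let $u(y,t)=U(\pm(y-x_0)/h,t/h^2)$ and $W(y)=u(y,iT)$. By \eqref{U}, $u$ is an integral of functions $e^{\beta y+i\beta^2t}$ against a finite measure, over a compact set of complex $\beta$. Since $\mathcal G_z*e^{\beta y}=e^{\beta y+\beta^2z}$, Fubini's theorem gives $\mathcal G_{T+it}*W=u(\cdot,t)$. Taking $\rho=\eta h/T$ in \eqref{growth}, we find
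\[
|W(y)|\le C\exp\Big(\frac{\eta|y-x_0|}T+\frac{\eta^2}T+\frac{T^2}{\eta^2h^2}\Big)\le Ce^{\eta(|y|+3)/T}.
\]
Lemma \ref{transfer} now applies.
\end{proof}

\section{The sharp inverse inequality}
We can now determine the order of $\Lambda$ in all its parameters.

\begin{theorem}\label{thm}
Let $T>0$, let $I\subset(0,1)$ be an interval, let $x\in\overline I$, and put $d=\operatorname{dist}(x,\partial I)$. Then
\begin{equation}\label{upper}
\Lambda(x,I,T)\le C\Big(\frac1{|I|}+\frac1{\sqrt T}+\frac1{d+T^{3/2}}\Big)
\end{equation}
with an absolute constant $C$. If $I\subset[\delta,1-\delta]$ with $\delta>0$, the reverse inequality holds with a constant $c>0$ depending only on $\delta$.
\end{theorem}
\begin{proof}
{\bf Upper bound.} By \eqref{cut} with $j=\lceil T\rceil$, and since $|I|\le1$, we may suppose $T\le1$. Let $\phi$ be a finite sum \eqref{series}. For each $y$, $\phi(y)$ has the form \eqref{f} with $c_m^\pm=a_m^\pm\sin k_my$. The equation and Lemma \ref{markov}, used twice, give
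\[
\|\partial_y^4\phi^\flat(y)\|=\|\partial_t^2\phi^\flat(y)\|\le CT^{-6}\|\phi^\flat(y)\|.
\]
Let $\ell=\min(|I|/2,T^{3/2})$ and choose the sign so that $x\pm\ell\in\overline I$. Lemma \ref{leg}, with $q=4$ and $G(z)=\phi^\flat(x\pm\ell z)$, yields
\[
\|\phi^\flat(x)\|^2\le\frac C\ell\int_I\|\phi^\flat(y)\|^2\,dy.
\]
We use \eqref{mode} for the modes $m\ge M$, and Lemma \ref{split} both at $x$ and at each $y\in I$:
\begin{align*}
\|\phi(x)\|^2&\le C\Big(\|\phi^\flat(x)\|^2+T\sum_{m\ge M}|a_m|^2\sin^2k_mx\Big)\\
&\le\frac C\ell\int_I\Big(\|\phi^\flat(y)\|^2+T\sum_{m\ge M}|a_m|^2\sin^2k_my\Big)dy
\le\frac C\ell\int_I\|\phi(y)\|^2\,dy.
\end{align*}
This proves \eqref{upper} when $d\le T^{3/2}$. When $d>T^{3/2}$, \eqref{upper} follows from Proposition \ref{interior}.

{\bf Lower bound.} The constants now depend on $\delta$. We bound $\Lambda$ below by each of the three terms in turn.

The solution $e^{i\lambda_0t}\sin(\pi y/2)$ gives $\Lambda\ge\delta^2/|I|$. This proves the result for $T\ge T_0$, for any fixed $T_0=T_0(\delta)>0$. So we may suppose $T$ small.

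Let $r$ be the number of indices $m$ with $\lambda_m\le1/T$. For small $T$,
\[
\Sigma:=\sum_{m<r}\sin^2k_mx=\frac r2-\frac{\sin2r\pi x}{4\sin\pi x}\ge\frac c{\sqrt T}.
\]
Take $\phi(y,t)=\sum_{m<r}e^{i\lambda_mt}\sin k_mx\,\sin k_my$. Then $\operatorname{Re}\phi(x,t)\ge\Sigma\cos1$ on $(0,T)$, while $\int_0^1\|\phi(y)\|^2dy=T\Sigma/2$. Hence $\Lambda\ge c/\sqrt T$.

For the last term, choose $\alpha\in(0,1)$ such that $|U|\ge\alpha$ on $[0,\alpha]^2$, and put
\[
h=(T/\eta)^{3/2}+d/\alpha.
\]
It is enough to prove $\Lambda\ge c/h$. If $h>\sqrt T$, this follows from the previous bound. Suppose $h\le\sqrt T$. Let $x_0$ be an endpoint of $I$ with $|x-x_0|=d$, and choose the sign so that $\pm(y-x_0)\ge0$ on $I$. Let $\phi$ be given by Proposition \ref{corner}. By \eqref{decay}, $U$ is square integrable on the quarter plane, so
\[
\int_I\|\phi(y)\|^2\,dy\le Ch^3+Ce^{-10\eta/T}\le Ch^3.
\]
The last step uses $h^3\ge T^{9/2}$. On the other hand, $d/h\le\alpha$. For small $T$ we therefore have $|\phi(x,t)|\ge\alpha/2$ on $[0,\alpha h^2]\subset[0,T]$. Thus $\|\phi(x)\|^2\ge ch^2$, and $\Lambda\ge c/h$.
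\end{proof}

\begin{corollary}\label{cor}
Fix $\xi\in(0,1)$. Then \eqref{main} holds for all $T>0$ and all integers $n>1/(1-\xi)$. Consequently, $K_n(T_n)$ is bounded if and only if $\inf_n n^{2/3}T_n>0$. If the interval in \eqref{inv} is replaced by $(\xi-\frac1{2n},\xi+\frac1{2n})$, for large $n$, the best constant is comparable to $1+1/(n\sqrt T)$.
\end{corollary}
\begin{proof}
These intervals lie in a compact subset of $(0,1)$ depending only on $\xi$. Apply Theorem \ref{thm} with $d=0$, noting that $T^{-1/2}\le1+T^{-3/2}$, and then with $d=\frac1{2n}$.
\end{proof}

\section{Comparison of the controls}
Consider the equations
\[
\psi_{tt}+\psi_{xxxx}=v(t)\delta_\xi\qquad\text{and}\qquad\psi_{tt}+\psi_{xxxx}=g\,1_{\mathcal O},
\]
where $\mathcal O=(\xi,\xi+\frac1n)\times(0,T)$. We impose the boundary conditions \eqref{bc} and a real initial state $Y=(y^0,y^1)\in V\times L^2(0,1)$. Let $J_\xi(Y)$ be the infimum of $\|v\|^2$ over the controls $v$ which bring the first equation to rest at time $T$. Let $J_n(Y)$ be the corresponding infimum of $\|g\|_{L^2(\mathcal O)}^2$ for the second. In \cite[Section 5]{AB}, \eqref{inv} is used to obtain $J_n(Y)=O(n)$ for pointwise controllable states when $T\ge2$. The sharp form of this estimate is as follows.

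\begin{theorem}\label{controls}
For $\xi\in(0,1)$, $T>0$ and $n>1/(1-\xi)$,
\[
\sup\Big\{\frac{J_n(Y)}{J_\xi(Y)}:\ 0<J_\xi(Y)<\infty\Big\}=nK_n(T).
\]
This quantity is comparable to $n+T^{-3/2}$, with constants depending only on $\xi$.
\end{theorem}
\begin{proof}
We use the duality of the Hilbert uniqueness method \cite{Li}. Put $\ell_Y(\phi)=\langle\phi^1,y^0\rangle-\int_0^1y^1\phi^0\,dx$. The control $v$ brings $Y$ to rest exactly when $\ell_Y(\phi)=(v,\phi(\xi))$ for all real solutions $\phi$ of \eqref{beam}--\eqref{ic}. For $g$, the condition is $\ell_Y(\phi)=\iint_{\mathcal O}g\phi$.

If $v$ brings $Y$ to rest, then \eqref{inv} gives
\[
|\ell_Y(\phi)|^2\le nK_n(T)\|v\|^2\|\phi\|_{L^2(\mathcal O)}^2.
\]
The Hahn--Banach and Riesz theorems provide a control $g$ with $\|g\|_{L^2(\mathcal O)}^2\le nK_n(T)\|v\|^2$.

Conversely, take a real solution $\phi$ with $v:=\phi(\xi)\ne0$. The form $\tilde\phi\mapsto(v,\tilde\phi(\xi))$ is continuous on $L^2(0,1)\times V'$, so it equals $\ell_Y$ for some $Y$. Testing against $\phi$ shows that $J_\xi(Y)=\|v\|^2$ and $J_n(Y)\ge\|v\|^4/\|\phi\|_{L^2(\mathcal O)}^2$. Taking the supremum over $\phi$ proves the identity. The last assertion is Corollary \ref{cor}.
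\end{proof}

\section{Limit of the constant as $n\to\infty$}
Above the critical time, the two limits are the values of $q^2$ in Lemma \ref{leg} for cubic and for affine functions.

\begin{theorem}\label{limit}
There is an absolute constant $C_0$ with the following property. Let $\xi\in(0,1)$, put $c_0=\min(\xi,1-\xi)^2/320$, and let $T_n>0$.
\begin{enumerate}
\item If $nT_n^{3/2}\to\infty$, then $\limsup K_n(T_n)\le16$. If in addition $T_n\log n\le c_0$ for large $n$, then $K_n(T_n)\to16$.
\item If $T_n\log n\ge C_0$ for large $n$, then $\limsup K_n(T_n)\le4$. If in addition $\xi$ is irrational, then $K_n(T_n)\to4$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Upper bounds.} By \eqref{cut}, we may replace any $T_n>1$ by $T_n/\lceil T_n\rceil\in[\frac12,1]$. This preserves the hypotheses for large $n$. So let $T=T_n\le1$. In both cases $nT^{3/2}\to\infty$, and we can choose integers $L=L_n$ with
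\[
LT^{3/2}\to\infty,\qquad L/n\to0.
\]
Let $\phi$ be a finite sum \eqref{series}, and let $F$ be its part with $m<L$. By Lemma \ref{orth}, uniformly in $\phi$ and $y$,
\begin{equation}\label{dec}
\|\phi(y)\|^2=(1+o(1))\Big(\|F(y)\|^2+T\sum_{m\ge L}|a_m|^2\sin^2k_my\Big).
\end{equation}
By \eqref{mode}, the value at $\xi$ of the last sum is at most $4$ times its mean over $(\xi,\xi+\frac1n)$.

To treat $F$, write $F=F^\flat+(F-F^\flat)$. The operator $\partial_y^2$ multiplies the $m$-th mode by $-\lambda_m$. So \eqref{MV} and Lemma \ref{split} give
\[
\|\partial_y^q(F-F^\flat)(y)\|\le CL^q\|F(y)\|\qquad(q=2,4).
\]
By Lemma \ref{split} and the two estimates of Lemma \ref{markov},
\[
\|\partial_y^4F^\flat(y)\|\le CT^{-6}\|F(y)\|,\qquad\|\partial_y^2F^\flat(y)\|\le e^{C_0/T}\|F(y)\|,
\]
where $C_0$ is absolute. This is the constant of the statement.

Let $G(z)=F(\xi+z/n)$. In case 1 we obtain
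\[
\|G^{(4)}(z)\|\le C(L/n)^4\|G(z)\|=o(1)\|G(z)\|.
\]
In case 2 we have $e^{C_0/T}\le n$, so
\[
\|G''(z)\|\le\big(C(L/n)^2+1/n\big)\|G(z)\|=o(1)\|G(z)\|.
\]
Lemma \ref{leg}, with $q=4$ in case 1 and $q=2$ in case 2, gives
\[
\|F(\xi)\|^2\le(q^2+o(1))\;n\int_\xi^{\xi+\frac1n}\|F(y)\|^2\,dy.
\]
Together with \eqref{dec}, this proves both upper bounds.

{\bf The limit $16$.} Take $\delta=\frac12\min(\xi,1-\xi)$, so that $\eta=c_0$. For large $n$ we have $T=T_n\le1$ and $[\xi,\xi+\frac1n]\subset[\delta,1-\delta]$. The polynomial
\[
p(z)=16-120z+240z^2-140z^3
\]
satisfies $p(0)^2=256$ and $\int_0^1p^2\,dz=16$. Let $P(y)=p(n(y-\xi))$ and $W=P-TP''$. Since $P$ is a cubic, $\mathcal G_{T+it}*W=P+itP''$. Lemma \ref{transfer} applies with $B=C(\xi)n^3$. Taking the real part of the solution it provides, we get a solution $\phi$ with
\[
|\phi(y,t)-P(y)|\le4C(\xi)n^3e^{-5c_0/T}\le4C(\xi)n^{-2}
\]
on $[\xi,\xi+\frac1n]\times[0,T]$. Inserting $\phi$ in \eqref{inv} gives $\liminf K_n(T_n)\ge16$.

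{\bf The limit $4$.} The solution $e^{i\lambda_mt}\sin k_my$ shows that $K_n(T)\ge R(k_m\xi,k_m/n)$ for all $m$ and $T$. Fix $\theta\in\R$, $s>0$ and $\varepsilon>0$. Since $\xi$ is irrational, there is an integer $r$ such that any $r$ consecutive indices include one for which $k_m\xi$ is within $\varepsilon$ of $\theta$ modulo $\pi$. Choose such an $m$ among the first $r$ integers above $sn/\pi$. Then $k_m/n\to s$. The function $R$ is continuous and $\pi$-periodic in $\theta$, and $\varepsilon$ is arbitrary. Hence $\liminf K_n(T_n)\ge R(\theta,s)$. Lemma \ref{sine} now gives $\liminf K_n(T_n)\ge4$.
\end{proof}

\begin{remark}
For irrational $\xi$ and $T_n=n^{-a}$, the constant tends to $4$ if $a=0$ and to $16$ if $0<a<\frac23$. It is comparable to $n^{3a/2-1}$ if $a\ge\frac23$. In the two transition zones, where $T_n$ is comparable to $n^{-2/3}$ or $c_0<T_n\log n<C_0$, the constant is bounded by \eqref{main}, but we have not determined its limiting values.
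\end{remark}

\end{document}
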